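\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A One-Step Proof for Faster Stochastic Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Huang, Deng and Huang showed that their stochastic quasi-Newton
method SpiderSQN finds an $\epsilon$-stationary point of a nonconvex sum of
$n$ smooth functions with $\cO(n+n^{1/2}\epsilon^{-2})$ stochastic
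first-order oracle (SFO) calls. We give a self-contained proof that looks at
a single step, the one that produces the random output. On this step the
gradient error is a relative error in mean square, and the theorem reduces
to one linear inequality in one unknown. The proof needs no Lyapunov
function, polarization identity or weighted norm, and it allows larger step
sizes. The same argument handles the momentum and online variants.
\end{abstract}

\section{Introduction}
We study the smooth, possibly nonconvex problem
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x),\qquad
f(x)=\begin{cases}
\frac1n\sum_{i=1}^n f_i(x) & \text{(finite-sum)},\\[2pt]
\E_{i\sim\mathbb{P}}[f_i(x)] & \text{(online)}.
\end{cases}\tag{P}\label{P}
\end{equation}
Nguyen \emph{et al.}~\cite{sarah} introduced a recursive estimator of
$\nabla f$, and Fang \emph{et al.}~\cite{spider} used it in SPIDER to obtain
the SFO complexities $\cO(n+n^{1/2}\epsilon^{-2})$ and $\cO(\epsilon^{-3})$
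for the two forms of~\eqref{P}. SpiderBoost~\cite{boost} attains these
bounds with a constant step size. Zhang \emph{et al.}~\cite{zhdh} combined
the estimator with the stochastic quasi-Newton (SQN) directions of Wang
\emph{et al.}~\cite{wmgl}. Their main theorem, the first one in
\cite[Section~5.1]{zhdh}, says that the resulting method, SpiderSQN, keeps
the complexity $\cO(n+n^{1/2}\epsilon^{-2})$.

The proof in~\cite{zhdh} splits an inner product by Young's inequality and
then estimates nested sums twice, once for the descent and once for the
output. The shortest arguments we know for results of this type are those
for SARAH and SSRGD~\cite{sarah2,ssrgd} and for
PAGE~\cite{page,pagenote,lodhi3}. They expand the inner product by
polarization, which leaves a gradient term, an error term and a step term.
The last two are balanced over time, by nested sums or a Lyapunov function,
under a quadratic condition on the step size. The closest such result for
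preconditioned steps is Scaled SARAH of Sadiev \emph{et al.}~\cite{scaled}.
It refreshes the estimator at random times, and its analysis carries out the
PAGE argument in a norm that changes with each iteration.

Our proof does not split the inner product. Let $s$ be the step that
produces the random output of a run of length $K$, and let $v$ be the
gradient estimate used in that step. We compare $v$ with $\nabla f$ along the
whole step. Integrating this one estimate shows that $W=-\E\ip{v}{s}$
satisfies
\[
W\le\frac{f(x_0)-\inf f}{K}+\rho W\qquad\text{with a constant }\rho<1.
\]
At the end point of the step, the same estimate bounds the output gradient in
terms of $W$. The quasi-Newton matrix enters only through its eigenvalue
bounds. Table~\ref{tab} compares the arguments. The contributions are the
following.
\begin{enumerate}
\item We prove the main theorem of~\cite{zhdh} by this argument
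(Theorem~\ref{main}), with fewer assumptions and a wider range of step sizes.
Appendix~\ref{appA} is the entire proof and uses no cited result.
\item The statement and the proof in~\cite{zhdh} use different step sizes.
Theorem~\ref{main} always covers the one in the proof. It covers the printed
one for the eigenvalue bounds derived in~\cite{zhdh}, and
Theorem~\ref{printed} covers it for arbitrary eigenvalue bounds when the
memory size is below the dimension.
\item We reduce all three momentum schemes to one deterministic inequality,
and obtain the online rate from one extra additive term
(Theorems~\ref{momentum} and~\ref{online}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Ingredients of constant-step proofs of the
$\cO(n+n^{1/2}\epsilon^{-2})$ bound. All of them, including ours, also use
smoothness and the orthogonality of the sampling errors.}\label{tab}
\smallskip
\begin{tabular}{lclll}
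\toprule
Analysis & Precond. & Inner product split by & Errors summed by & Step condition\\
\midrule
SpiderSQN \cite{zhdh} & yes & Young's inequality & nested sums, twice & quadratic\\
SARAH \cite{sarah2} & no & polarization & nested sums & quadratic\\
PAGE \cite{pagenote,lodhi3} & no & polarization & Lyapunov function & quadratic\\
Scaled SARAH \cite{scaled} & yes & weighted polarization & Lyapunov function & quadratic\\
This paper & yes & not split & one average & linear\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We begin with the terminology and the hypotheses. The starting point $x_0$
is fixed, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A random point $x$ is \emph{$\epsilon$-stationary} if
$\E\|\nabla f(x)\|\le\epsilon$. One \emph{SFO call} evaluates one $f_i$ and
its gradient at one point.
\end{definition}

\begin{assumption}\label{a1}
The gap $\Delta=f(x_0)-\inf f$ is finite.
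\end{assumption}

\begin{assumption}\label{a2}
Every $\nabla f_i$, and hence $\nabla f$, is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
The matrix $H_k$ used in iteration $k$ is symmetric and is determined by the
samples drawn up to and including that iteration. There are constants
$\smin,\smax>0$ such that $\smin I\preceq H_k\preceq\smax I$ for all $k$,
almost surely. We write $\chi=\smax/\smin$.
\end{assumption}

These hypotheses are all part of the setting of~\cite{zhdh}. That paper also
assumes bounded, continuous Hessians, which we do not need.

\subsection{Inexact Gradient Methods for Nonconvex Optimization}
Descent with a relative gradient error is classical; see
Polyak~\cite{polyak} and Carter~\cite{carter}. Our proof is that argument,
applied in mean square at the random output time of Ghadimi and
Lan~\cite{gl13}. The relative error bound, Lemma~\ref{rel}, is the averaged
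form of the variance estimate of~\cite{sarah,spider} and is not new. Bounding
the estimator first and the gradient afterwards is also the order followed
in~\cite{spider,boost,zhdh}. Lodhi~\cite{lodhi2} gives a short exposition in
that order for normalized steps, where the step length has a deterministic
bound. Fort and Moulines~\cite{fm} study SPIDER with a variable metric in the
proximal setting.

\subsection{SQN Methods for Nonconvex Optimization}\label{sdl}
SpiderSQN takes $H_k$ from the stochastic damped L-BFGS rule (SdLBFGS)
of~\cite{wmgl}, with memory size $m\ge1$ and a parameter $\delta>0$. Its
details matter only in Theorem~\ref{printed}. For $k\ge1$ put
\[
s_{k-1}=x_k-x_{k-1},\qquad \bar y_{k-1}=v_k-v_{k-1},\qquad
\gamma_k=\max\Big\{\frac{\|\bar y_{k-1}\|^2}{\ip{s_{k-1}}{\bar y_{k-1}}},\,\delta\Big\},
\]
where $v_k$ is the gradient estimate. If
$\ip{s_{k-1}}{\bar y_{k-1}}\ge\frac14\gamma_k\|s_{k-1}\|^2$, set
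$\hat y_{k-1}=\bar y_{k-1}$. Otherwise the pair is \emph{damped}:
$\hat y_{k-1}$ is the convex combination of $\bar y_{k-1}$ and
$\gamma_ks_{k-1}$ for which
$\ip{s_{k-1}}{\hat y_{k-1}}=\frac14\gamma_k\|s_{k-1}\|^2$. The matrix $H_k$
is obtained from $\gamma_k^{-1}I$ by the updates
\begin{equation}\label{bfgs}
H\mapsto V_j^\top HV_j+\frac{s_js_j^\top}{\ip{s_j}{\hat y_j}},\qquad
V_j=I-\frac{\hat y_js_j^\top}{\ip{s_j}{\hat y_j}},\qquad
j=\max\{0,k-m\},\dots,k-1.
\end{equation}

\section{SpiderSQN Methods for Nonconvex Optimization}
All methods in this section and the next are those of~\cite{zhdh}.

\subsection{The Basic Algorithm}
In Algorithm~\ref{alg}, the same integer $q$ is the batch size and the number
of iterations between full gradients. An \emph{epoch} consists of a refresh
iteration and the iterations that follow it before the next refresh.

\begin{algorithm}[ht]
\caption{SpiderSQN \cite{zhdh}}\label{alg}
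\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\IF{$q$ divides $k$}
\STATE Refresh: $v_k=\nabla f(x_k)$.
\ELSE
\STATE Draw a batch $\xi_k$ of $q$ independent uniform indices (with replacement).
\STATE $v_k=v_{k-1}+\frac1q\sum_{i\in\xi_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big)$.
\ENDIF
\STATE Form $H_k$ and set $x_{k+1}=x_k-\eta H_kv_k$.
\ENDFOR
\STATE Return $x_\zeta$, where $\zeta$ is uniform on $\{1,\dots,K\}$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\subsection{Momentum Schemes}
SpiderSQN-M uses the scheme of~\cite{gl16,boost}. It starts from $y_0=x_0$,
evaluates the gradients in lines 3 and 6 at points $z_k,z_{k-1}$ instead of
$x_k,x_{k-1}$, and updates
\begin{equation}\label{mom}
z_k=(1-\alpha_{k+1})y_k+\alpha_{k+1}x_k,\qquad
x_{k+1}=x_k-\lambda_kH_kv_k,\qquad y_{k+1}=z_k-\beta H_kv_k.
\end{equation}
Here $\beta>0$ and $\lambda_k\in[\beta,(1+\alpha_k)\beta]$ are fixed in
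advance. The vanilla, epochwise-restart and epochwise-diminishing schedules
are, in this order,
\begin{equation}\label{sched}
\alpha_k=\frac2{k+1},\qquad \alpha_k=\frac2{(k\bmod q)+1},\qquad
\alpha_k=\frac2{\lceil k/q\rceil+1}.
\end{equation}
For the restart schedule we take $q\ge2$.

\section{SpiderSQN Methods for Online Nonconvex Optimization}
In the online versions all samples are drawn independently from $\mathbb{P}$,
and a refresh averages $q^2$ sampled gradients. One more hypothesis is used
there, as in~\cite{zhdh}.

\begin{assumption}\label{a4}
For every $x$, the vector $\nabla f_i(x)$ with $i\sim\mathbb{P}$ has mean
$\nabla f(x)$ and satisfies $\E\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_1^2$.
\end{assumption}

\section{Convergence Analysis}
Assumptions~\ref{a1}--\ref{a3} are in force throughout. The proofs are in the
appendices.

\subsection{Convergence Analysis of SpiderSQN}
With $\varphi=(1+\sqrt5)/2$, two step sizes occur in~\cite{zhdh}:
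\[
\eta_-=\frac{\smin}{\varphi L\smax^2}\qquad\text{and}\qquad
\eta_+=\frac{\varphi\,\smin}{L\smax^2}.
\]
The proof in \cite[Appendix~A]{zhdh} is carried out for $\eta_-$, while the
statement prints $\eta_+$. This appears to be a misprint, since the descent
coefficient $\beta^*$ of that proof is negative at $\eta_+$.

\begin{theorem}\label{main}
If $\eta>0$ and $h:=\eta L\smax<2/3$, the output of Algorithm~\ref{alg}
satisfies
\begin{equation}\label{rate}
\E\|\nabla f(x_\zeta)\|^2\le
\frac{(1+2h)^2}{1-\frac32h}\cdot\frac{\Delta}{\eta\smin K}.
\end{equation}
In particular, let $q=\lceil\sqrt n\,\rceil$ and let $\eta$ be $\eta_-$ or any
other number in $[\eta_-,\chi\eta_-]$. Then $x_\zeta$ is
$\epsilon$-stationary for every $K\ge111\chi^2L\Delta\epsilon^{-2}$, and the
least such $K$ costs $\cO(n+n^{1/2}\epsilon^{-2})$ SFO calls.
\end{theorem}

\begin{remark}
The interval $[\eta_-,\chi\eta_-]$ contains $\eta_+=\varphi^2\eta_-$ whenever
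$\chi\ge3$. This can always be arranged by enlarging $\smax$ in
Assumption~\ref{a3}. It also holds for the explicit SdLBFGS bounds in the
appendix of~\cite{zhdh}, which have $\smin\le1/(5\delta)$ and
$\smax\ge25/\delta$. For the choice $h=1/4$, the bound~\eqref{rate} needs only
$K\ge15\chi L\Delta\epsilon^{-2}$, which matches the dependence on $\chi$
in~\cite{scaled}.
\end{remark}

The printed step size is also valid for $\chi<3$, because of the secant
equation.

\begin{theorem}\label{printed}
Run Algorithm~\ref{alg} with $q=\lceil\sqrt n\,\rceil$, $\eta=\eta_+$, and
$H_k$ from SdLBFGS with memory size $m<d$. For any constants satisfying
Assumption~\ref{a3}, the point $x_\zeta$ is $\epsilon$-stationary for every
$K\ge30\chi^2L\Delta\epsilon^{-2}$, and the least such $K$ costs
$\cO(n+n^{1/2}\epsilon^{-2})$ SFO calls.
\end{theorem}

\begin{theorem}\label{momentum}
Run SpiderSQN-M with $\beta\le1/(20L\smax)$ and any schedule
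in~\eqref{sched}. For both $p=x_\zeta$ and $p=z_\zeta$,
\[
\E\|\nabla f(p)\|\le13\sqrt{\frac{\Delta}{\beta\smin K}}.
\]
With $q=\lceil\sqrt n\,\rceil$, an $\epsilon$-stationary point therefore costs
$\cO(n+n^{1/2}\epsilon^{-2})$ SFO calls.
\end{theorem}

\subsection{Convergence Analysis of Online SpiderSQN}
\begin{theorem}\label{online}
Suppose that Assumption~\ref{a4} holds as well. Run online SpiderSQN with
$\eta L\smax<2/3$, or online SpiderSQN-M with $\beta\le1/(20L\smax)$. For
$p=x_\zeta$, and in the second case also for $p=z_\zeta$,
\[
\E\|\nabla f(p)\|\le C\big(\sqrt{\Delta/K}+\sigma_1/q\big),
\]
where $C$ depends only on $L$, $\smin$, $\smax$ and the step size. Hence
suitable $q=\cO(\epsilon^{-1})$ and $K=\cO(\epsilon^{-2})$ give an
$\epsilon$-stationary point with $\cO(\epsilon^{-3})$ SFO calls.
\end{theorem}

\begin{remark}
We make no claim about the printed value $\eta_+$ when both $m\ge d$ and
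$\chi\le3\varphi/2\approx2.43$. Theorems~\ref{momentum} and~\ref{online}
recover the complexity orders of the variants in~\cite{zhdh}, with different
numerical constants. In particular, the value
$\beta=\smin/((3+\sqrt{15})L\smax^2)$ used there lies in our range when
$\chi\ge3$.
\end{remark}

\section{Conclusion}
At its random output time, SpiderSQN is one preconditioned gradient step with
a relative error in mean square. Its complexity follows from the fundamental
theorem of calculus on that step. Momentum enlarges the relative error by a
constant factor, and online sampling adds an absolute error.

\appendix
\section{Proof of Theorem~\ref{main}}\label{appA}
Put $s_k=x_{k+1}-x_k$. A letter without a subscript denotes the value at the
random index $\zeta-1$, so that $s=-\eta Hv$ and the output is
$x_\zeta=x+s$. For a random vector $u$, let $\rms{u}=(\E\|u\|^2)^{1/2}$, where
the expectation includes $\zeta$. A run has finitely many outcomes, so all
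expectations are finite.

\begin{lemma}\label{rel}
$\rms{v-\nabla f(x)}\le L\rms{s}$.
\end{lemma}

\begin{proof}
The error $e_k=v_k-\nabla f(x_k)$ is zero at the start of an epoch $J$. Given
the past, each increment $e_{j+1}-e_j$ within $J$ is the mean of $q$
independent centered copies of $\nabla f_i(x_{j+1})-\nabla f_i(x_j)$, a vector
of norm at most $L\|s_j\|$. The increments are therefore orthogonal in mean
square, and
\begin{equation}\label{epoch}
\E\|e_k\|^2\le\frac{L^2}{q}\sum_{j\in J}\E\|s_j\|^2\qquad\text{for all }k\in J.
\end{equation}
An epoch has at most $q$ indices, so averaging over $k=0,\dots,K-1$ gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{rel} and the Lipschitz property of $\nabla f$,
\begin{equation}\label{key}
\rms{\nabla f(x+ts)-v}\le(1+t)L\rms{s}\qquad(0\le t\le1).
\end{equation}
Let $W=-\E\ip{v}{s}=\eta\,\E\ip{v}{Hv}$. Since $H^2\preceq\smax H$, we have
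$L\rms{s}^2\le hW$. Since $\zeta$ is uniform,
$\E[f(x)-f(x+s)]=\E[f(x_0)-f(x_K)]/K\le\Delta/K$. The fundamental theorem of
calculus, the Cauchy--Schwarz inequality and~\eqref{key} now give
\begin{equation}\label{work}
W=\E[f(x)-f(x+s)]+\int_0^1\E\ip{\nabla f(x+ts)-v}{s}\,dt
\le\frac\Delta K+\frac32L\rms{s}^2\le\frac\Delta K+\frac32hW.
\end{equation}
Next take $t=1$ in~\eqref{key}, and use $L\|s\|\le h\|v\|$ and
$H\succeq\smin I$:
\begin{equation}\label{out}
\rms{\nabla f(x_\zeta)}\le(1+2h)\rms{v}\le(1+2h)\sqrt{W/(\eta\smin)}.
\end{equation}
Solving~\eqref{work} for $W$ and substituting into~\eqref{out}
proves~\eqref{rate}.

For $\eta\in[\eta_-,\chi\eta_-]$ we have $h\le1/\varphi$ and
$\eta\smin\ge1/(\varphi\chi^2L)$. As $(1+2/\varphi)^2=5$ and
$5\varphi/(1-\frac3{2\varphi})<111$, it follows that
$(\E\|\nabla f(x_\zeta)\|)^2\le111\chi^2L\Delta/K$. Finally, $n\le q^2$, so
the run makes at most
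\begin{equation}\label{cost}
n\lceil K/q\rceil+2qK\le n+3qK
\end{equation}
SFO calls.
\end{proof}

\section{Proof of Theorem~\ref{printed}}
\subsection{An Auxiliary Lemma}
The remaining theorems use the argument above with other constants, which we
record once. The notation of Appendix~\ref{appA} is kept.

\begin{lemma}\label{step}
Let $s_k=-\lambda_kH_kv_k$, where $0<\beta\le\lambda_k\le\bar\lambda$ and the
$v_k$ are square integrable. Suppose that, for some $\ell,\nu\ge0$,
\[
\rms{v-\nabla f(x)}\le\ell\rms{s}+\nu\qquad\text{and}\qquad
\rho:=(\ell+L/2)\bar\lambda\smax<1.
\]
Then
\[
\rms{\nabla f(x_\zeta)}\le3\rms{v}+\nu,\qquad
\rms{v}\le\sqrt{\frac{\Delta}{(1-\rho)\beta\smin K}}
+\frac{\nu}{1-\rho}\sqrt{\frac{\chi\bar\lambda}{\beta}}.
\]
\end{lemma}

\begin{proof}
The right side of~\eqref{key} becomes $(\ell+tL)\rms{s}+\nu$. At $t=1$ this is
at most $2\rho\rms{v}+\nu$, which gives the first bound. For
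$W=-\E\ip{v}{s}$ we have $\rms{s}^2\le\bar\lambda\smax W$, so the identity
in~\eqref{work} yields
\[
W\le\Delta/K+\rho W+\nu\sqrt{\bar\lambda\smax W}.
\]
For nonnegative numbers, $X^2\le A+BX$ implies $X\le\sqrt A+B$. Apply this to
$X=\sqrt W$ and use $\beta\smin\rms{v}^2\le W$.
\end{proof}

\subsection{Proof of the Theorem}
We claim that Lemma~\ref{rel} holds with $\ell=(\chi-1)L/2$ in place of $L$.
Then Lemma~\ref{step} applies with $\beta=\bar\lambda=\eta_+$, $\nu=0$ and
$\rho=\varphi/2$. It gives
\[
\E\|\nabla f(x_\zeta)\|^2\le\frac{9\chi^2L\Delta}{\varphi(1-\varphi/2)K}
\le\frac{30\chi^2L\Delta}{K},
\]
and~\eqref{cost} completes the proof.

For $\chi\ge3$ the claim follows from Lemma~\ref{rel}, so let $\chi<3$. As in
the analysis of PAGE by Tyurin \emph{et al.}~\cite{tyurin}, only the variance
of the gradient differences matters in~\eqref{epoch}. Fix an iteration $k$
that is not a refresh, and fix the history before its batch is drawn. It
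suffices to show that the vectors
$g_i=\nabla f_i(x_k)-\nabla f_i(x_{k-1})$ lie in a common ball of radius
$\ell\|s_{k-1}\|$. We may assume $s_{k-1}\ne0$.

The batch $(i,\dots,i)$ has positive probability and gives
$\bar y_{k-1}=g_i$. Consider the resulting matrix $H_k$. By~\eqref{bfgs} it
satisfies the secant equation $H_k\hat y_{k-1}=s_{k-1}$.\footnote{Section~\ref{sdl}
is the rule of~\cite{wmgl} with iterations counted from $0$. Read literally,
the pseudocode in~\cite{zhdh} uses no pair at $k=1$. In that case bound the
single increment $e_1-e_0$ as in Lemma~\ref{rel}. This adds the term
$\nu=L\|s_0\|/\sqrt K\le(\varphi/\chi)\sqrt{2L\Delta/K}$ in Lemma~\ref{step},
by the standard bound $\|\nabla f(x_0)\|^2\le2L\Delta$. Only the constant $30$
changes.}
Since $m<d$, some unit vector $u$ is orthogonal to all stored steps. The
updates~\eqref{bfgs} leave $\ip{u}{Hu}$ unchanged, so
$1/\gamma_k=\ip{u}{H_ku}\ge\smin$. If the newest pair were damped, then
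\[
\frac{\|s_{k-1}\|^2}{\smax}\le\ip{s_{k-1}}{H_k^{-1}s_{k-1}}
=\frac{\gamma_k}{4}\|s_{k-1}\|^2\le\frac{\|s_{k-1}\|^2}{4\smin},
\]
which contradicts $\chi<3$. Hence $g_i=H_k^{-1}s_{k-1}$. Together with
$\|g_i\|\le L\|s_{k-1}\|$, this shows that $1/\smax\le L$. The spectrum of
$H_k^{-1}$ lies in $[1/\smax,1/\smin]$, and therefore
\[
\Big\|g_i-\frac{\chi+1}{2\smax}s_{k-1}\Big\|
\le\frac{\chi-1}{2\smax}\|s_{k-1}\|\le\ell\|s_{k-1}\|.
\]
The center does not depend on $i$, which proves the claim.\qed

\section{Proof of Theorems~\ref{momentum} and~\ref{online}}
\subsection{An Auxiliary Lemma}
The convexity step below appears in~\cite{gl16}. The summation follows the
telescoping proof of Hardy's inequality~\cite[Chapter~IX]{hlp}.

\begin{lemma}\label{hardy}
For each schedule in~\eqref{sched}, every run of~\eqref{mom} satisfies
\[
\sum_{k=0}^{K}\|z_k-x_k\|^2\le2\sum_{k=0}^{K-1}\|s_k\|^2.
\]
\end{lemma}

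\begin{proof}
All three schedules have $\alpha_k\le2$ and
$1/\alpha_{k+1}\le1/\alpha_k+1/2$. In the restart schedule,
$\alpha_{k+1}=1$ whenever $q$ divides $k$. Such a $y_k$ is never used, so we
replace it by $x_k$. Put $u_k=\|y_k-x_k\|$. We show that
\begin{equation}\label{tele}
\frac{u_{k+1}^2}{\alpha_{k+1}}\le
\Big(\frac1{\alpha_k}-\frac12\Big)u_k^2+\|s_k\|^2.
\end{equation}
The case $\alpha_{k+1}>1$ occurs only at a restart, where $u_{k+1}=0$
and~\eqref{tele} is clear. Otherwise~\eqref{mom} gives
\[
y_{k+1}-x_{k+1}=(1-\alpha_{k+1})(y_k-x_k)-\Big(1-\frac\beta{\lambda_k}\Big)s_k,
\qquad 0\le1-\frac\beta{\lambda_k}\le\frac{\alpha_k}{1+\alpha_k}\le\alpha_{k+1}.
\]
By convexity,
$u_{k+1}^2\le(1-\alpha_{k+1})u_k^2+\alpha_{k+1}\|s_k\|^2$, and division by
$\alpha_{k+1}$ gives~\eqref{tele}. Now sum~\eqref{tele} over $k<K$. Since
$u_0=0$ and $1/\alpha_K\ge1/2$, we get
$\sum_{k\le K}u_k^2\le2\sum_{k<K}\|s_k\|^2$. It remains to note that
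$\|z_k-x_k\|=|1-\alpha_{k+1}|\,u_k\le u_k$.
\end{proof}

\subsection{Proof of the Theorems}
Let $\nu=0$ for a finite sum and $\nu=\sigma_1/q$ in the online setting.
Online, all iterates and estimates are square integrable, by induction from
Assumptions~\ref{a2}--\ref{a4}. The error of a refresh has mean square at most
$\nu^2$ and is orthogonal to the later increments. Each $z_k$ is known before
the samples of iteration $k$ are drawn. The proof of Lemma~\ref{rel}, applied
to the points $z_k$, therefore gives
\begin{equation}\label{relz}
\rms{v-\nabla f(z)}\le L\rms{z_\zeta-z}+\nu.
\end{equation}
Without momentum we have $z_k=x_k$, and Lemma~\ref{step} with $\ell=L$ and
$\beta=\bar\lambda=\eta$ gives the bound of Theorem~\ref{online}.

With momentum, Lemma~\ref{hardy} bounds both $\rms{z-x}$ and
$\rms{z_\zeta-x_\zeta}$ by $\sqrt2\,\rms{s}$. Hence
$\rms{z_\zeta-z}\le(1+2\sqrt2)\rms{s}$, and~\eqref{relz} yields
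\[
\rms{v-\nabla f(x)}\le(1+3\sqrt2)L\rms{s}+\nu\le\tfrac{11}2L\rms{s}+\nu.
\]
Lemma~\ref{step} thus applies with $\bar\lambda=3\beta$ and
$\rho=18\beta L\smax\le9/10$. Moreover,
$\rms{\nabla f(z_\zeta)-\nabla f(x_\zeta)}\le\sqrt2L\rms{s}\le\rms{v}$. So,
for $p=x_\zeta$ and for $p=z_\zeta$,
\[
\E\|\nabla f(p)\|\le4\rms{v}+\nu
\le13\sqrt{\frac{\Delta}{\beta\smin K}}+71\sqrt\chi\,\nu.
\]
This is the bound of Theorem~\ref{momentum} when $\nu=0$, and the remaining
bound of Theorem~\ref{online} when $\nu=\sigma_1/q$. The SFO counts follow
from~\eqref{cost}, with $q^2$ in place of $n$ in the online setting.\qed

\end{document}
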